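# The Dimension of Consistent Convex Surrogates with Finitely Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant, how many outputs a convex surrogate needs to be exactly consistent when each example carries finitely many labels. The answer is the *tie rank* $r$ of the task: the largest affine dimension of a set of losses that can be optimal simultaneously. For every task whose conditional loss is polynomial in the label distribution, a fixed number of labels and $r+3$ outputs give Fisher consistency whenever the best action is unique, with no margin condition. If ties must also be resolved, $2r+2$ outputs suffice, and $2r+1$ can be necessary. Conversely, under a nondegeneracy condition that almost every task satisfies, no label count, aggregator, convex loss and decoder succeed with fewer than $r$ outputs. Thus finite aggregation saves no outputs in multiclass classification, while for other loss matrices on $k$ labels it lowers the dimension from $\Omega((k/\log k)^{1/3})$ to $4$.

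## 1 Introduction

A dataset with several labels per example lets us fit losses that a dataset of pairs $(X,Y)$ does not. Cheng and Duchi [7] show that this freedom improves surrogate consistency. Under majority vote, any surrogate that identifies the classes becomes consistent as the number of labels $m$ tends to infinity, and in one ranking problem a finite $m$ is enough. They leave open a theory for finite $m$ that tells which problems benefit from aggregation. They also ask whether ranking by higher powers of a comparison matrix needs more labels.

These questions have content only when the number of outputs $d$ is limited. With $k$ possible labels and $d=k-1$, one label per example already estimates the whole conditional distribution. At the other extreme, scalar regression on the majority vote solves multiclass classification in the limit $m\to\infty$. We therefore ask for the smallest $d$ at which some *finite* $m$ gives *exact* consistency.

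For $m=1$, this is the convex calibration dimension of Ramaswamy and Agarwal [16], which builds on classical calibration theory [4, 17]. They bound it above by the affine dimension of the entire loss matrix, and below by a local quantity computed at a distribution where many actions tie. Later work generalizes the lower bound [8], evaluates it for particular losses [19], and evades it under low noise [1, 14]. Casalaina-Martin et al. [6] introduce losses with several observations and show that they can reduce the dimension needed to elicit statistics such as norms. They observe that level sets are then zero sets of polynomials, and use this to bound $m$ from below for smooth scalar reports.

We show that with finitely many labels the local quantity is the right answer, to within three outputs. The main result is the construction, whose dimension depends only on how many actions tie at once and not on the number of labels, the number of actions or the rank of the loss. The matching lower bound assumes no smoothness and never tests the surrogate at a tie. Both results cover nonlinear tasks such as ranking. For ranking we also show that, with smooth nondegenerate surrogates, the label count grows linearly in the power, although the infinite power (the Perron vector) needs only one comparison per item.

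## 2 Preliminaries

Let $\mathcal Y=\{1,\dots,k\}$, let $\Delta$ be the simplex of distributions on $\mathcal Y$, and let $\mathcal A$ be a finite set of actions. As in [7], the loss $\ell_a(p)$ of an action may depend nonlinearly on $p=P(Y\in\cdot\mid X=x)$. A *task* is a family $(\ell_a)_{a\in\mathcal A}$ of distinct polynomial functions on $\Delta$, and
$$\operatorname{opt}(p)=\operatorname*{argmin}_a\ell_a(p).$$
A loss matrix gives the linear task $\ell_a(p)=\sum_y p_y\,\ell(a,y)$. Rational losses reduce to polynomial ones wherever they have a positive common denominator.

### 2.1 Label aggregation

We observe $Z=(Y_1,\dots,Y_m)$, drawn i.i.d. from $p$. A *$(d,m)$-surrogate* is a function $\varphi:\mathbb R^d\times\mathcal Y^m\to\mathbb R_+$ that is convex in its first argument. This includes every composition of an aggregator with a convex loss. Its conditional risk
$$R_\varphi(s,p)=\mathbb E_p[\varphi(s,Z)]$$
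is a polynomial of degree at most $m$ in $p$. Together with a decoder $\mathsf d:\mathbb R^d\to\mathcal A$, it is *calibrated at $p$* if
$$\inf\{R_\varphi(s,p):\mathsf d(s)\notin\operatorname{opt}(p)\}>\inf_sR_\varphi(s,p).$$
Calibration throughout a set of distributions is equivalent to Fisher consistency, over all measurable predictors, for every data distribution whose conditionals lie in that set ([17]; [7, Sec. 3.2]).

### 2.2 Ties

We call $p$ *untied* if $\operatorname{opt}(p)$ is a singleton. This is weaker than any Massart or Tsybakov condition on the gap between the two best actions.

**Definition 1.** For nonempty $N\subset\mathcal A$, let $E_N=\operatorname{span}\{\ell_a-\ell_b:a,b\in N\}$, a space of functions on $\Delta$. The *tie rank* of a distribution $p$, and of a set $\mathcal P\subset\Delta$, are
$$r(p)=\dim E_{\operatorname{opt}(p)},\qquad r(\mathcal P)=\max_{p\in\mathcal P}r(p).$$
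A distribution $p$ is *transversal* if it has full support and the differentials at $p$ of the functions in $E_{\operatorname{opt}(p)}$ span a space of dimension $r(p)$.

Always $r(p)\le|\operatorname{opt}(p)|-1$. For a loss matrix, every $p$ with full support is transversal.

## 3 Surrogate consistency with finitely many labels

### 3.1 The tie rank determines the dimension

We begin with the construction, which we prove in Appendix A.

**Theorem 1.** *Fix a task and a compact set $\mathcal P\subset\Delta$, and let $r=r(\mathcal P)$. For some finite $m$ there exist*

1. *an $(r+3,m)$-surrogate and decoder calibrated at every untied $p\in\mathcal P$;*
2. *a $(2r+2,m)$-surrogate and decoder calibrated at every $p\in\mathcal P$.*

*Both surrogates are smooth and strongly convex, and depend on $Z$ only through the label counts.*

The same $m$ works however close $p$ comes to a tie. The construction reuses $r$ coordinates in every part of the simplex, where they record exactly the loss differences among the nearly optimal actions. Two further coordinates name the winner, and shrink to zero at ties. The last coordinate makes the defining equations polynomial in $p$, so that finitely many labels estimate them without bias.

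The converse allows arbitrary convex losses and decoders. See Appendix B for the proof.

**Theorem 2.** *Let $p_0$ be transversal and $1\le d<r(p_0)$. For every $m$, every $(d,m)$-surrogate and every decoder, each neighborhood of $p_0$ contains an untied distribution at which calibration fails.*

The two theorems have precedents for polynomial inequalities. An open orthant of $\mathbb R^r$ cannot be described by fewer than $r$ of them [5, Sec. 6.5], while a set with few simultaneously active constraints has a short description [3]. Those results do not apply here, because the minimizer of a convex risk need not be algebraic and the decoder is unrestricted.

Let $d_{\mathrm{agg}}(\mathcal P)$ be the least $d$ for which some $(d,m)$-surrogate, with $m$ finite, is calibrated at all untied $p\in\mathcal P$. We prove the remaining statements of this section in Appendix C.

**Corollary 1.** *If $r=r(\mathcal P)$ is attained at a transversal point interior to $\mathcal P$, then*
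$$r\le d_{\mathrm{agg}}(\mathcal P)\le r+3.$$
*The hypothesis holds in each of the following cases:*

1. *$\mathcal P=\Delta$ and the task is $(\ell_a+c_a)_a$, for any task $\ell$ and almost every $c\in\mathbb R^{\mathcal A}$;*
2. *the task is any loss matrix, and $\mathcal P=\{p:\min_yp_y\ge\eta\}$ with $\eta>0$ small enough.*

So aggregation can remove the gap between the single-label dimension and the tie rank, up to three outputs, and it can remove nothing more.

### 3.2 Problems where aggregation cannot help

For a loss matrix and $p\in\Delta$, the feasible subspace bound of [16] equals the dimension of $E_{\operatorname{opt}(p)}$ restricted to the smallest face of $\Delta$ containing $p$.

**Corollary 2.** *For every loss matrix, $d_{\mathrm{agg}}(\Delta)$ is at least the feasible subspace bound at every $p\in\Delta$. In particular, $d_{\mathrm{agg}}(\Delta)=k-1$ for the zero-one loss.*

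The lower bounds obtained by that method, including those for subset ranking [16] and the F1 loss [19], therefore survive both aggregation and the exclusion of ties. Corollary 2 also shows that the limit $m\to\infty$ in [7] is necessary. Scalar regression on the majority vote is calibrated at each untied $p$ once $m$ is large, yet no procedure with fewer than $k-1$ outputs has one $m$ that serves all untied $p$.

### 3.3 Problems where aggregation helps

Aggregation can collapse the dimension even for an ordinary loss matrix on the whole simplex.

**Proposition 1.** *There is $c>0$ such that, for all large $k$, some loss matrix with $k$ labels and $k+1$ actions has $r(\Delta)=1$, while every $(d,1)$-surrogate calibrated at all untied distributions has $d\ge c(k/\log k)^{1/3}$.*

By Theorem 1, four outputs and finitely many labels suffice for this loss, ties included.

For a second example, take the zero-one loss and suppose that the largest class probability exceeds the $(r+2)$nd largest by some fixed amount. Then $r+3$ outputs suffice at untied distributions, for any number of classes and with no margin among the leading $r+1$. The larger dimension needed to resolve ties is optimal to within one.

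**Proposition 2.** *Take the zero-one loss with $k\ge2r+3$, and let $\mathcal P$ consist of the distributions supported on at most $r+1$ labels. Then $r(\mathcal P)=r$, and every $(d,m)$-surrogate calibrated on all of $\mathcal P$ has $d\ge2r+1$.*

### 3.4 Ranking

We return to the example of [7, Sec. 3.1], with $n\ge3$ items. A label is an ordered pair of distinct items, and $p=(p_{ij})$ has full support. Set $w_j=\sum_ip_{ij}$ and $C_{ij}=p_{ij}/w_j$. Following Keener [11], we rank by the score $C^\nu\mathbf 1$ for a power $\nu\ge1$, or by the Perron vector of $C$.

Call a surrogate on $H=\{s\in\mathbb R^n:\mathbf 1^\top s=0\}$ *regular* if it is twice continuously differentiable and, at every $p$ with full support, its risk has a minimizer and an everywhere positive definite Hessian.

**Proposition 3.** *For these ranking tasks:*

1. *Least squares on $H$, decoded by sorting, is calibrated with $m=\nu n$ labels for the power $\nu$, and with $m=n$ labels for the Perron vector.*
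2. *No surrogate with $d<n-1$ is calibrated at all untied $p$, for any $m$ and any decoder.*
3. *A regular surrogate that is decoded by sorting and calibrated at all untied $p$ for the power $\nu$ has $m\ge(\nu-2)/(n-1)$.*

For fixed $n$, regular surrogates thus need $\Theta(\nu)$ labels, although the scores converge as $\nu\to\infty$ to one that needs only $n$.

## 4 Discussion and future work

**The number of labels.** Theorem 1 uses compactness and polynomial approximation, and gives no useful bound on $m$. Proposition 1 shows that $m=1$ does not suffice in general. The tradeoff between $m$ and $d$ above the tie rank remains open, as does part 3 of Proposition 3 for nonsmooth surrogates.

**The last three outputs.** We do not know whether $r+3$ can be lowered. When the tie rank is attained only at boundary or non-transversal points, Theorem 1 still holds, but Theorem 2 may give a smaller bound.

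**Restricted hypothesis classes.** Our results concern all measurable predictors. The optimal score in Theorem 1 is a complicated function of $p$, and a model class that represents the Bayes rule may fail to represent it.

## Appendix A. Proof of Theorem 1

We first show that a nondegenerate solution of equations polynomial in $p$ minimizes a convex surrogate. We then allow equations whose form changes across the simplex, at the cost of one coordinate. Finally we write down the equations. For a ball $D$ centered at the origin, $cD$ denotes its dilation by $c$.

### A.1 From equations to convex surrogates

**Lemma 1.** *Let $D\subset\mathbb R^n$ be a closed ball centered at the origin and $\Gamma:\Delta\to\mathbb R^n$ be continuous. Let $G(s,p)\in\mathbb R^n$ be polynomial in $p$, with coefficients smooth in $s$. Suppose that on $D\times\Delta$, $G$ vanishes exactly where $s=\Gamma(p)$, and that $\partial_sG$ is invertible at those points. Then for some $m$ there is a smooth, strongly convex $(n,m)$-surrogate, depending only on the label counts, whose risk is minimized at $\Gamma(p)$ whenever $\Gamma(p)\in\frac12D$.*

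*Proof.* There is a matrix function $M$ on $\operatorname{int}D\times\Delta$, smooth in $s$ with jointly continuous $s$-derivatives, such that
$$s-\Gamma(p)=M(s,p)\,G(s,p).$$
Indeed, away from the graph of $\Gamma$ we may take $M=(s-\Gamma)G^\top/\|G\|^2$. Near the graph we may take the inverse of $\int_0^1\partial_sG(\Gamma+\tau(s-\Gamma),p)\,d\tau$. A smooth partition of unity combines these choices.

Let $\tilde M(s,p)=\mathbb E_p[M(s,\hat p)]$ and $\tilde\Gamma(p)=\mathbb E_p[\Gamma(\hat p)]$, where $\hat p$ is the empirical distribution of a large sample. These are polynomials in $p$. As the sample grows, they converge uniformly on $\frac34D\times\Delta$ to $M$ and $\Gamma$, together with two derivatives in $s$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $\frac12D$ and is supported in $\frac34D$, and set
$$R(s,p)=\chi(s)\,\|\tilde M G\|^2+(1-\chi(s))\,\|s-\tilde\Gamma(p)\|^2 .$$
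The difference $R-\|s-\tilde\Gamma\|^2$ can be made arbitrarily small in $C^2$, so we may assume $\nabla_s^2R\succeq\frac32I$ on $\mathbb R^n\times\Delta$. Moreover $R\ge0$, and $R(\Gamma(p),p)=0$ when $\Gamma(p)\in\frac12D$.

It remains to realize $R$ as a risk, which we do as in Pólya's positivity theorem. Write $R=\sum_\alpha c_\alpha(s)p^\alpha$, where each $c_\alpha$ has bounded Hessian. If $m_y$ counts the occurrences of label $y$ and $(\cdot)_j$ is the falling factorial, then
$$U_\alpha=\frac{\prod_y(m_y)_{\alpha_y}}{(m)_{|\alpha|}}$$
is unbiased for $p^\alpha$. It equals $\prod_y(m_y/m)^{\alpha_y}+O(1/m)$, uniformly in the counts. Hence $\varphi=\sum_\alpha c_\alpha U_\alpha$ has risk $R$, and has Hessian at least $I$ for large $m$. Adding a constant makes it nonnegative. ∎

### A.2 Equations that change across the simplex

Call $\theta(s,p)$ *locally a function of $s$* if, near each point of its domain, it agrees with a smooth function of $s$ alone. Different functions of $s$ may occur at distant values of $p$. We select among them using square roots, a device from Mostowski's separation theorem [5, Sec. 2.7].

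**Lemma 2.** *Let $\mathcal P$ be compact and $\mathcal P'$ be a compact neighborhood of it in $\Delta$. Let $\Gamma:\mathcal P'\to\mathbb R^n$ be continuous, with graph $\mathcal G$. On a neighborhood of $\mathcal G$ in $\mathbb R^n\times\mathcal P'$, let*
$$F(s,p)=\sum_i\theta_i(s,p)\,g_i(p)\in\mathbb R^n$$
*be a finite sum in which each $g_i$ is polynomial and each $\theta_i$ is locally a function of $s$. Suppose $F=0$ and $\partial_sF$ is invertible on $\mathcal G$. Then there is an $(n+1,m)$-surrogate as in Lemma 1 whose risk minimizer has first $n$ coordinates $\Gamma(p)$, for every $p\in\mathcal P$.*

*Proof.* **Part 1: square roots.** Write $\theta=(\theta_i)_i$ and fix $s_0\in\Gamma(\mathcal P')$. The germ of $\theta(\cdot,p)$ at $s_0$ is locally constant in $p$ on the compact fiber $\Gamma^{-1}(s_0)$. The fiber therefore splits into finitely many disjoint compact pieces, with germs $\vartheta_j$. Choose polynomials $q_j$, each positive on the $j$th piece and negative on the others. On a neighborhood of $\{s_0\}\times\Gamma^{-1}(s_0)$, no $q_j$ vanishes and
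$$\theta(s,p)=\sum_j\vartheta_j(s)\,\tfrac12\Big(1+\frac{q_j(p)}{|q_j(p)|}\Big).$$
By compactness, this neighborhood contains all points of $\mathcal G$ whose $s$ lies in some open ball around $s_0$.

Cover $\Gamma(\mathcal P')$ by finitely many such balls. Take smooth functions $\chi$, one compactly supported in each ball, that sum to $1$ near $\Gamma(\mathcal P')$. For each $\chi$, choose a smooth $\eta\ge0$ with zero set $\operatorname{supp}\chi$. Then $q_j(p)^2+\eta(s)$ is positive on $\mathcal G$, and its square root may replace $|q_j|$ in the formula for $\chi\theta$.

Enumerate all these radicands as $A_1,\dots,A_J$ and put $y_j=\sqrt{A_j}$. Each $A_j$ is nonnegative everywhere and positive on $\mathcal G$. Since $1/y_j=y_j/A_j$, near $\mathcal G$ the product $F\prod_jA_j$ equals a polynomial $F'$ in $(p,y_1,\dots,y_J)$ whose coefficients are smooth on $\mathbb R^n$.

**Part 2: one variable for all roots.** For $\sigma\in\{\pm1\}^J$, let $Y_\sigma=\sum_j\sigma_jy_j$, and let $F'_\sigma$ be $F'$ with each $y_j$ replaced by $\sigma_jy_j$. Define
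$$P_0(w)=\prod_\sigma(w-Y_\sigma),\qquad P_1(w)=\sum_\sigma F'_\sigma\prod_{\sigma'\ne\sigma}(w-Y_{\sigma'}).$$
Both are even in each $y_j$, so both are polynomials in $(w,p)$ with coefficients smooth in $s$. The largest root of $P_0$ is $Y=\sum_jy_j$, and the others are at most $Y-2\min_jy_j$. Also
$$P_1(Y)=P_0'(Y)\,F'.\tag{1}$$

**Part 3: excluding other solutions.** Let $\mathcal G_0$ be the part of $\mathcal G$ over $\mathcal P$. Choose $c>0$ and an open neighborhood $O$ of $\mathcal G_0$ in $\mathbb R^n\times\Delta$ on which $p\in\mathcal P'$, every $y_j$ exceeds $c$, $F'=F\prod_jA_j$, and $F$ vanishes only on $\mathcal G$. The last requirement can be met because $\partial_sF$ is invertible. Let $\zeta\ge0$ be continuous, with $\zeta=0$ on $\mathcal G_0$ and $\zeta=c$ outside $O$.

Extend $\Gamma$ continuously to $\Delta$, and take $\rho>4\max\|\Gamma\|$. Choose a polynomial $W(s,p)$ within $c/8$ of $Y+\zeta$ for $\|s\|\le\rho$ and $p\in\Delta$. Let $D\subset\mathbb R^{n+1}$ be the ball of radius $\rho$, let $\lambda=c/(2\rho)$, and set
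$$G((s,v),p)=(P_1,P_0)\big(W(s,p)+\lambda v\big),\qquad \hat\Gamma(p)=\Big(\Gamma(p),\ \tfrac1\lambda(Y-W)(\Gamma(p),p)\Big).$$

Suppose $(s,v)\in D$ and $P_0$ vanishes at $w=W+\lambda v$. Then
$$Y\ge w\ge Y+\zeta-5c/8 .$$
This forces $(s,p)\in O$, and then $w=Y$. By (1), $P_1(w)$ now vanishes if and only if $s=\Gamma(p)$. So on $D\times\Delta$ the zeros of $G$ are exactly the points with $(s,v)=\hat\Gamma(p)$.

Near such a zero, use the coordinates $(s,w-Y)$. Then $P_0$ is a nonzero multiple of $w-Y$, and on $\{w=Y\}$ the map $P_1$ is a nonzero multiple of $F$. The Jacobian of $G$ is therefore block triangular and invertible. Finally, for $p\in\mathcal P$ the last coordinate of $\hat\Gamma(p)$ has size at most $\rho/4$, so $\hat\Gamma(p)\in\frac12D$. Lemma 1 applies. ∎

### A.3 The equations

Let $N_\delta(p)=\{a:\ell_a(p)\le\min_b\ell_b(p)+\delta\}$, and call a nonempty $N\subset\mathcal A$ *small* if $\dim E_N\le r$. By compactness, there are $\delta>0$ and a compact neighborhood $\mathcal P'$ of $\mathcal P$ on which $N_\delta(p)$ is always small. Rescale the losses so that $\delta=8$.

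**Part 1: shared coordinates.** A generic linear map $\Lambda:E_{\mathcal A}\to(\mathbb R^r)^*$ is injective on $E_N$ for every small $N$. Fix such a map and an action $a_0$, and define the linear forms $\mu_a=\Lambda(\ell_a-\ell_{a_0})$. Say that $x\in\mathbb R^r$ is *$N$-exact at $p$* if
$$\mu_a(x)-\mu_b(x)=\ell_a(p)-\ell_b(p)\quad\text{for all }a,b\in N.$$
For small $N$, injectivity shows that these $x$ form a nonempty affine subspace whose direction does not depend on $p$. The orthogonal projection $\Pi_N(x,p)$ onto it is polynomial in $(x,p)$.

The relatively open sets $\{p:N_8(p)\subset N\}$, for small $N$, cover $\mathcal P'$. Averaging the points $\Pi_N(0,p)$ with a subordinate partition of unity gives a continuous $x_0(p)$ that is $N_8(p)$-exact. Choose $\rho>0$ so that $\|x-x_0(p)\|\le\rho$ implies
$$\big|\mu_a(x)-\mu_b(x)-(\ell_a(p)-\ell_b(p))\big|<\tfrac12\quad\text{for all }a,b\in N_8(p).\tag{2}$$

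**Part 2: cutoffs that depend only on $x$.** Take smooth $\kappa,\beta:\mathbb R\to[0,1]$ such that

- $\kappa=1$ on $(-\infty,1]$ and $\kappa=0$ on $[2,\infty)$;
- $\beta=0$ on $(-\infty,0]$, $\beta>0$ on $(0,\infty)$, and $\beta=1$ on $[1,\infty)$.

For $a\in N$ set
$$\kappa_a^N(x)=\prod_{b\in N}\kappa\big(\mu_a(x)-\mu_b(x)\big),\qquad \beta_a^N(x)=\prod_{b\in N\setminus\{a\}}\beta\big(\mu_b(x)-\mu_a(x)\big),$$
and set both to zero for $a\notin N$.

Suppose $\|x-x_0(p)\|\le\rho$ and $N_3(p)\subset N\subset N_8(p)$. By (2), both products vanish when $a\notin N_{5/2}(p)$, because of the factor from an optimal $b$. When $a\in N_{5/2}(p)$, the factors of $\kappa_a^N$ with $b\notin N_3(p)$ equal $1$. Likewise $\beta_a^N$ vanishes unless $a\in N_{1/2}(p)$, and then its factors with $b\notin N_3(p)$ equal $1$.

So neither product depends on $N$, and we denote them by $\kappa_a(x,p)$ and $\beta_a(x,p)$. They are locally functions of $x$, since $N=N_5(p_1)$ is admissible for all $p$ near $p_1$. By (2), $\kappa_a=1$ for $a\in N_{1/2}(p)$. The weights
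$$\omega_N=\prod_{a\in N}\kappa_a\prod_{a\notin N}(1-\kappa_a)$$
are nonnegative and sum to $1$. They vanish unless $N_{1/2}(p)\subset N\subset N_3(p)$.

**Part 3: an exact fixed point.** Let $g$ be a polynomial map within $\epsilon$ of $x_0$ on $\mathcal P'$, and consider
$$x=\sum_{N\text{ small}}\omega_N(x,p)\,\Pi_N(g(p),p).\tag{3}$$
For $N\subset N_3(p)$ the point $x_0(p)$ is $N$-exact, so $\Pi_N(g(p),p)$ is within $\epsilon$ of it. On the ball $\|x-x_0(p)\|\le\rho$, the right side of (3) thus stays within $\epsilon$ of $x_0(p)$ and has $x$-derivative $O(\epsilon)$, uniformly in $p$.

For small $\epsilon$ it is a contraction. Its fixed point $x(p)$ is continuous in $p$ and is a nondegenerate solution of (3). As an average of $N_{1/2}(p)$-exact points, $x(p)$ is $N_{1/2}(p)$-exact. Together with (2), this gives, for $a\in N_8(p)$ and $b\in\operatorname{opt}(p)$,
$$\mu_a(x(p))\ge\mu_b(x(p)),\quad\text{with equality if and only if }a\in\operatorname{opt}(p).\tag{4}$$

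**Part 4: untied distributions.** Choose distinct unit vectors $v_a\in\mathbb R^2$, and adjoin to (3) the equation
$$t=\sum_a\beta_a(x,p)\,v_a .$$
The system in $s=(x,t)$ has a block triangular, invertible Jacobian at its solution and satisfies the hypotheses of Lemma 2. We obtain a surrogate of dimension $r+3$.

Decode by maximizing $\langle v_a,t\rangle$. If $\operatorname{opt}(p)=\{a\}$, then (4) shows that $t(p)$ is a positive multiple of $v_a$. The decoder is therefore correct on a neighborhood of the risk minimizer, and strong convexity gives calibration.

**Part 5: all distributions.** Choose $v_a\in\mathbb R^{r+1}$ such that, for all $N,N'$ and $x$,
$$\sum_a\kappa_a^N(x)v_a=\sum_a\kappa_a^{N'}(x)v_a\quad\text{implies}\quad\kappa^N(x)=\kappa^{N'}(x).\tag{5}$$
Almost every choice works. For fixed $N,N'$, the pairs $(x,v)$ violating (5) form a manifold of codimension $r+1$, while $x$ has only $r$ coordinates.

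Adjoin to (3) the equation $t=\sum_a\kappa_a(x,p)v_a$. Lemma 2 gives a surrogate of dimension $2r+2$. To decode $(x,t)$, choose a nonempty $N$ minimizing $\|t-\sum_a\kappa_a^N(x)v_a\|$, and output an $a\in N$ minimizing $\mu_a(x)$.

Let $(x,t)$ be close enough to $(x(p),t(p))$. By (5) and continuity, the chosen $N$ satisfies $\kappa^N(x(p))=\kappa(x(p),p)$, and the chosen $a$ minimizes $\mu_a(x(p))$ over $N$. Every optimal $b$ has $\kappa_b=1$ and so lies in $N$. Also $\kappa_a^N(x(p))=1$, so $a\in N_3(p)$. By (4), $a$ is optimal, and calibration follows as before. ∎

## Appendix B. Proof of Theorem 2

After smoothing, the level sets of the risk minimizer are algebraic curves of bounded degree, and calibration keeps them from visiting regions with different optimal actions. We show that, in logarithmic coordinates, such a curve meets most simplices an even number of times. A topological argument shows that some level set does not.

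### B.1 Smoothing

**Lemma 3.** *Fix a $(d,m)$-surrogate and decoder. For each action $a$, let $\mathcal K_a\subset\Delta$ be a compact set on which the pair is calibrated and $a$ is not optimal. Then there is a smooth, strongly convex $(d,m)$-surrogate whose risk minimizer $\Gamma$ satisfies $\mathsf d(\Gamma(p))\ne a$ for all $a$ and all $p\in\mathcal K_a$.*

*Proof.* For nonempty $S\subset\mathbb R^d$, the function $p\mapsto\inf_{s\in S}R_\varphi(s,p)$ is continuous. It is upper semicontinuous as an infimum of continuous functions. It is lower semicontinuous because $\varphi\ge0$ and $\mathbb P_{p'}(Z=z)\ge(1-\epsilon)\mathbb P_p(Z=z)$ for all $z$ when $p'$ is near $p$.

By compactness, there is $\eta>0$ such that no $2\eta$-minimizer at a point of $\mathcal K_a$ decodes to $a$. Similarly, some ball $B$ contains an $\eta$-minimizer for every $p$. Convolve $\varphi$ with a narrow symmetric mollifier and add a small multiple of $\|s\|^2$. The result is at least $\varphi$ everywhere, by Jensen's inequality, and at most $\varphi+\eta$ on $B$. Its risk minimizers are thus $2\eta$-minimizers of the original risk. ∎

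### B.2 Some level set is often crossed an odd number of times

Let $Q\subset\mathbb R^{d+1}$ be a cube. A *random $j$-simplex* is the convex hull of $j+1$ independent uniform points of $Q$. The next lemma is a parity form of Gromov's overlap theorem [9]. We give his filling argument (see also Karasev [10]) in the form we need.

**Lemma 4.** *Let $\Gamma$ be a smooth map from a neighborhood of $Q$ to $\mathbb R^d$. Suppose each fiber in $Q$ lies in a countable union of smooth curves and points. Then, for some regular value $s$, a random $d$-simplex meets $\Gamma^{-1}(s)$ an odd number of times with probability greater than $\epsilon_d=1/(2(d+2)!)$.*

*Proof.* For measurable $\alpha:Q^j\to\mathbb Z_2$, let $\|\alpha\|$ be the probability that $\alpha=1$. Let $\delta\alpha(t_0,\dots,t_j)$ be the sum of the values of $\alpha$ with one argument omitted. All identities below hold almost everywhere, and $\delta\delta=0$.

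If $\delta\alpha=0$, then $\delta(\alpha(t_0,\cdot))=\alpha$ for almost every $t_0$. Averaging over $t_0$, we find $\beta$ with $\delta\beta=\alpha$ and $\|\beta\|\le\|\alpha\|$. For $j=1$, the condition $\delta\alpha=0$ says that $\alpha$ is constant.

Suppose the conclusion fails. A random $(d-1)$-simplex almost surely misses any given fiber. By compactness, it meets the preimage of any set of small enough diameter with probability at most $\epsilon_d$. Triangulate, with this fineness, a cube containing $\Gamma(Q)$ in its interior. After a small generic translation, $\Gamma$ is transverse to every simplex of the triangulation.

For a $j$-dimensional simplex $\sigma$ of the triangulation, let $I_\sigma(t_0,\dots,t_{d-j})$ be the parity of the number of points in $\operatorname{conv}(t_0,\dots,t_{d-j})\cap\Gamma^{-1}(\sigma)$. Then $\|I_\sigma\|\le\epsilon_d$, by assumption for $j=0$ and by fineness for $j\ge1$. A compact one-dimensional manifold has an even number of endpoints, so
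$$\delta I_\sigma=\sum_{\tau\text{ facet of }\sigma}I_\tau ,$$
where the sum is empty for a vertex.

By induction on dimension, define $J_\sigma=I_\sigma+\sum_\tau H_\tau$, again summing over facets, and choose $H_\sigma$ with $\delta H_\sigma=J_\sigma$ and $\|H_\sigma\|\le\|J_\sigma\|$. This is possible because $\delta J_\sigma=0$: every term in its expansion occurs twice. Induction also gives $\|J_\sigma\|\le(j+2)!\,\epsilon_d$, and $H_\sigma=0$ for simplices on the boundary of the triangulated cube.

For $j=d$, the function $J_\sigma$ is constant with norm at most $\frac12$, so it is zero. But in $\sum_{\dim\sigma=d}J_\sigma$ the terms $H_\tau$ cancel, leaving $\sum_\sigma I_\sigma=1$. This is a contradiction. ∎

### B.3 Algebraic curves confined to one orthant

Let $r=d+1$. Let $X:\mathbb R^r\to\mathbb R^r$ be polynomial, with $X(0)=0$ and invertible differential at $0$. Write $u(x)$ for its holomorphic local inverse on a polydisc about the origin, and put $\operatorname{Log}x=(\log|x_j|)_j$. Let $Q$ be a cube of side $L$ such that $\operatorname{Log}^{-1}(Q)$ lies in the polydisc. For $\sigma\in\{\pm1\}^r$ write $\sigma e^t=(\sigma_je^{t_j})_j$.

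**Lemma 5.** *Let $f:\mathbb R^r\to\mathbb R^d$ be polynomial of degree at most $m$, and let $f_\sigma(t)=f(u(\sigma e^t))$. Suppose that on $Q$, zero is a regular value of $f_{\mathbf 1}$, and no other $f_\sigma$ vanishes. Then a random $d$-simplex contains an odd number of zeros of $f_{\mathbf 1}$ with probability at most $Cm^{2d}/L^2$, where $C$ depends only on $d$ and $\deg X$.*

*Proof.* The complex critical values of $f$ lie in a proper algebraic set, so there are real vectors $b\to0$ that are not among them. For almost every simplex, replacing $f$ by $f-b$ eventually leaves the number of zeros unchanged. For small $b$ it creates no zeros in the other orthants. By dominated convergence, we may therefore assume that $V=\{x:f(u(x))=0\}$ is a complex curve cut out transversally.

Almost every $d$-simplex $S$ is transverse to $\operatorname{Log}|_V$ and contains finitely many zeros of $f_{\mathbf 1}$. If $\operatorname{Log}V$ misses $\partial S$, then $V\cap\operatorname{Log}^{-1}(S)$ is a finite union of circles. Complex conjugation acts on it, and its fixed points correspond to the zeros of $f_{\mathbf 1}$ in $S$. An involution of a circle with finitely many fixed points has none or two, so the number of zeros is even.

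It remains to bound the probability that a random $(d-1)$-simplex meets $\operatorname{Log}V$. Let $A$ be the area of $Q\cap\operatorname{Log}V$. Once the differences of the vertices are fixed, the translates of the simplex that meet this surface have volume $O(AL^{d-1})$. Integrating over the differences bounds the probability by $O(A/L^2)$.

We bound $A$ by the standard comparison of an amoeba with its coamoeba [12, 15]. Write $\log x_j=t_j+\mathrm i\vartheta_j$. Since $V$ is a complex curve, $d\log x_j\wedge d\log x_l$ vanishes on it. Taking real parts gives $dt_j\wedge dt_l=d\vartheta_j\wedge d\vartheta_l$, and so
$$A\le\sum_{j<l}\int_{V\cap\operatorname{Log}^{-1}Q}|d\vartheta_j\wedge d\vartheta_l| .$$
A regular preimage of a pair of angles $(\alpha,\alpha')$ is a nondegenerate solution of
$$\operatorname{Re}f=\operatorname{Im}f=0,\qquad \operatorname{Im}(e^{-\mathrm i\alpha}X_j)=\operatorname{Im}(e^{-\mathrm i\alpha'}X_l)=0 .$$
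These are $2r$ polynomial equations in the $2r$ unknowns $\operatorname{Re}u$ and $\operatorname{Im}u$. By Bézout's theorem there are at most $m^{2d}(\deg X)^2$ such solutions. The area formula now gives $A\le\binom r2(2\pi)^2m^{2d}(\deg X)^2$. ∎

### B.4 Completing the proof

Let $r=r(p_0)$, and suppose calibration holds at all untied points near $p_0$. Adding unused outputs and labels, we may assume $d=r-1$ and $m\ge d$.

**Part 1: coordinates.** Let $x(p)\in\mathbb R^r$ list the values of a basis of $E_{\operatorname{opt}(p_0)}$. Near $p_0$, the optimal actions are those $a\in\operatorname{opt}(p_0)$ minimizing $\langle c_a,x\rangle$, where the $c_a$ are distinct and affinely span $\mathbb R^r$. Choose a complete flag of faces
$$\{c_{a_0}\}=F_0\subset F_1\subset\dots\subset F_r=\operatorname{conv}\{c_a\},$$
and vectors $n_j$ such that $\langle\cdot,n_j\rangle$ is minimized over $F_j$ exactly on $F_{j-1}$. Because $n_j$ is constant on $F_{j-1}$ but not on $F_j$, these vectors form a basis. We take $x_1,\dots,x_r$ to be coordinates in this basis.

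When $0<|x_1|\ll|x_2|\ll\dots\ll|x_r|\ll1$, minimization is lexicographic. The optimal action is then unique and depends only on the signs of the $x_j$. It is $a_0$ if all signs are positive. Otherwise, let $j$ be the largest index with $x_j<0$. The optimum maximizes $n_j$ over $F_j$, so it lies outside $F_{j-1}$ and differs from $a_0$.

By transversality, there is an affine parametrization $p(u)$, with $u\in\mathbb R^r$ and $p(0)=p_0$, such that $X(u)=x(p(u))$ has invertible differential at $0$. Choose $L$ so that $Cm^{2d}/L^2\le\epsilon_d$. Place a cube $Q$ of side $L$ so that every $x=\sigma e^t$ with $t\in Q$ lies in the lexicographic regime, in the polydisc, and in the neighborhood where calibration holds.

**Part 2: one-dimensional level sets.** Apply Lemma 3 to these finitely many compact sets of distributions. We obtain a smooth, strongly convex risk $\tilde R$ whose minimizer decodes correctly on all of them. Write $\Gamma_\sigma(t)$ for the minimizer at $p(u(\sigma e^t))$. Then
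$$\Gamma_{\mathbf 1}(Q)\cap\Gamma_\sigma(Q)=\emptyset\quad\text{for all }\sigma\ne\mathbf 1.\tag{6}$$

Add $\langle s,g(u)\rangle$ to the risk, where $g$ is a polynomial map of degree at most $m$, and keep the notation $\Gamma_\sigma$. For small $g$, (6) persists. The level set at $s$ is the zero set of
$$f_s(u)=\nabla_s\tilde R(s,p(u))+g(u),$$
a polynomial map of degree at most $m$.

For almost every $g$, all these zero sets have dimension at most one in the region where $p(u)$ has full support. Indeed, a semialgebraic set of dimension at least two contains $d+1$ distinct points that each lie on a rational $(d-1)$-flat. Fix $d+1$ such flats. The choice of $s$ and of a point on each flat has $d+(d+1)(d-1)=d(d+1)-1$ parameters. Since $m\ge d$, the vanishing of $f_s$ at $d+1$ distinct points imposes $d(d+1)$ independent affine conditions on $g$. The exceptional $g$ thus form a countable union of null sets.

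**Part 3: the contradiction.** Lemma 4 now gives a regular value $s$ of $\Gamma_{\mathbf 1}$ whose fiber is crossed an odd number of times with probability greater than $\epsilon_d$. In particular $s\in\Gamma_{\mathbf 1}(Q)$, so by (6), $f_s$ has no zeros over $Q$ in the other orthants. On the fiber, $\partial_tf_s=-\nabla_s^2\tilde R\;\partial_t\Gamma_{\mathbf 1}$ has full rank. Lemma 5 bounds the same probability by $\epsilon_d$. ∎

## Appendix C. Proofs for the corollaries and examples

### C.1 Proof of Corollary 1

The inequalities combine Theorems 1 and 2.

For case 1, apply Sard's theorem to the loss differences. For almost every $c$, every $N$ and every face of $\Delta$, the $|N|-1$ equations saying that the actions in $N$ tie have independent differentials along that face at all their solutions in it. By the implicit function theorem, any tie can then be moved into the interior of $\Delta$ with the same optimal set $N$. There it is transversal of rank $|N|-1$.

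For case 2, choose a distribution whose tie rank is maximal among those with full support, and take $\eta$ below its smallest coordinate. ∎

### C.2 Proof of Corollary 2

Let $T$ be the tangent space of the smallest face containing $p$, and let $N=\operatorname{opt}(p)$. View each $\ell_a$ as a linear form on $\mathbb R^k$. The feasible subspace bound is the affine dimension $j$ of the restrictions $\ell_a|_T$, for $a\in N$.

Choose $\bar\ell$ in the convex hull of these restrictions and outside the hull of every subset of smaller affine dimension. Put $w=\mathbf 1/k-p$. The polyhedral concave function
$$v\mapsto\min_{a\in N}\ell_a(v+w)-\bar\ell(v)$$
is bounded above on $T$, so it has a maximizer $v^\star$. At $v^\star$, the form $\bar\ell$ is a convex combination of the active restrictions, which therefore have affine dimension $j$. For small $\epsilon>0$, the active actions are exactly the optimal ones at $p+\epsilon(v^\star+w)$. This distribution has full support and tie rank at least $j$, so Theorem 2 applies.

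For the zero-one loss, the uniform distribution has tie rank $k-1$, and least squares estimation of $p$ attains this dimension. ∎

### C.3 Proof of Proposition 1

Fix $d=\lfloor c(k/\log k)^{1/3}\rfloor$ and $\epsilon=1/(32d)$. For a $k\times k$ matrix $B$, call an entry *exceptional* if it is below $-2\epsilon$. The $k\times k$ matrices of rank at most $d+1$ have $2^{O(kd\log k)}$ sign patterns [2, 18]. Matrices of rank at most $d$ therefore have at most that many sets of exceptional positions.

In a uniformly random tournament on $\{1,\dots,k\}$, any given $K$ arcs are all present with probability at most $2^{-K}$. By a union bound, some tournament has the following property.

> If $\operatorname{rank}B\le d$, and $B_{ji}$ is exceptional only when $i\to j$, then $B$ has $O(kd\log k)$ exceptional entries.

Define $h_j(j)=1$, $h_j(i)=-\epsilon$ if $j\to i$, and $h_j(i)=-2/\epsilon$ if $i\to j$. The actions are $0,1,\dots,k$, with $\ell_0=1$ and $\ell_j(p)=1-\langle h_j,p\rangle$. If $j\to i$, every entry of $h_j+\frac34\epsilon h_i$ is negative. Hence at most one $j\ge1$ has $\langle h_j,p\rangle\ge0$, and $r(\Delta)=1$. For large $k$, action $0$ is the unique optimum at the uniform distribution. Action $j$ is the unique optimum wherever $\langle h_j,p\rangle\ge\epsilon$.

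Suppose a $(d,1)$-surrogate is calibrated at all untied points, and smooth it on these sets using Lemma 3. Let $g_i\in\mathbb R^d$ be the gradient of the loss for label $i$ at the minimizer for the uniform distribution, so that $\sum_ig_i=0$. Every $p\in\Delta$ with $\sum_ip_ig_i=0$ has the same minimizer, which decodes to $0$. So $\langle h_j,p\rangle<\epsilon$ for all such $p$.

By linear programming duality, there are $\lambda_j\in\mathbb R^d$ with
$$B_{ji}:=\langle\lambda_j,g_i\rangle\ge h_j(i)-\epsilon\quad\text{for all }i.$$
The matrix $B$ has rank at most $d$, zero row sums, diagonal entries at least $\frac12$, and all entries at least $-3/\epsilon$. Its entry $B_{ji}$ is exceptional only when $i\to j$.

At least half of the rows therefore have $O(d\log k)$ exceptional entries. Since a row sums to zero, each of these has $\ell_1$-norm at most $4\epsilon k+O(d\log k/\epsilon)$. This norm bounds every eigenvalue of the principal submatrix on those rows. That submatrix has trace at least $k/4$ and at most $d$ nonzero eigenvalues, so
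$$k/4\le k/8+O(d^3\log k).$$
This fails when $c$ is small. Smaller dimensions are excluded by adding unused outputs. ∎

### C.4 Proof of Proposition 2

Optimal labels lie in the support, and the uniform distribution on $r+1$ labels has tie rank $r$. Thus $r(\mathcal P)=r$. Lemma 3, with $\mathcal K_a=\{p\in\mathcal P:p_a=0\}$, gives a continuous $\Gamma:\mathcal P\to\mathbb R^d$ such that $\mathsf d(\Gamma(p))$ always lies in the support of $p$.

The van Kampen–Flores theorem [13, Thm. 5.1.1] states that every continuous map from the $r$-skeleton of the $(2r+2)$-simplex to $\mathbb R^{2r}$ identifies two points of disjoint faces. If $d\le2r$, two distributions with disjoint supports would decode to the same label, which is impossible. ∎

### C.5 Proof of Proposition 3

**Part 1.** The vector $(\prod_jw_j)^\nu C^\nu\mathbf 1$ is a polynomial of degree $\nu n$ in $p$. Next, let $z_i$ be the principal minor of $\operatorname{diag}(w)-(p_{ij})$ that omits index $i$. By the matrix-tree theorem, $z$ is a positive kernel vector of this matrix. So $(w_iz_i)_i$ is a Perron vector of $C$, and it is a polynomial of degree $n$.

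A polynomial of degree $m$ has an unbiased estimate from $m$ labels. Least squares on $H$ against this estimate recovers the centered score, which gives calibration.

**Part 2.** If $S(p)$ is either polynomial score, sorting it is optimal for the task $\ell_\pi=\sum_i i\,S_{\pi(i)}$ over permutations $\pi$. Let $P$ be the cyclic shift matrix, and consider $p=C/n$ with
$$C(a,e)=\frac{\mathbf 1\mathbf 1^\top-I}{n-1}+a(P-P^\top)+E(e),\qquad a\in\mathbb R,\ e\in H\text{ small}.$$
Here $E$ is linear, with zero diagonal, zero column sums and $E(e)\mathbf 1=e$. Such an $E$ exists because $n\ge3$: a difference of two coordinate vectors can be placed in a third column. With $g(\lambda)=1+\lambda+\dots+\lambda^{\nu-1}$ we have
$$C^\nu\mathbf 1-\mathbf 1=M(a)e+O(\|e\|^2),\qquad M(a)=g(C(a,0))|_H .$$
For small $a$, the matrix $C(a,0)$ has spectral radius below one on $H$, so $M(a)$ is invertible. The Perron vector normalized to sum to $n$ has the same expansion, with $(I-C(a,0))^{-1}$ on $H$ in place of $M(a)$. Thus the uniform distribution is transversal of rank $n-1$, and Theorem 2 applies.

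**Part 3.** The risk minimizer $\Gamma(a,e)$ is continuous, and at untied points it is weakly ordered like the score. All orders occur near $e=0$, so $\Gamma(a,0)=0$.

Let $b$ and $K$ be the gradient and Hessian of the risk at $s=0$, and put $\Psi=-\operatorname{adj}(K)\,b$. This is a polynomial in $(a,e)$ of degree at most $(n-1)m$. It is not identically zero, since $\Gamma$ is not. Taylor's theorem gives
$$\Gamma=\Psi/\det K+o(\|\Psi\|)\quad\text{as }e\to0 .$$
Let $\Psi_0$ be the nonzero homogeneous part of $\Psi$ of least degree in $e$. Choose a difference $v$ of two coordinate vectors such that $\langle v,\Psi_0\rangle\not\equiv0$. Approaching $e=0$ along generic rays, and then using continuity, gives
$$\langle v,\Psi_0(a,e)\rangle\,\langle v,M(a)e\rangle\ge0$$
for all small $a$ and all $e\in H$. So the first factor vanishes on the hyperplane where the second does. By Gauss's lemma, the first factor is divisible by the linear form $\langle v,M(a)e\rangle$, once the common factor in $\mathbb C[a]$ of that form's coefficients is removed.

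In the Fourier basis of $H$, the coefficients at frequencies $\pm1$ are nonzero multiples of $g(c_0\pm c_1a)$, where $c_0=-1/(n-1)$ and $c_1=2\mathrm i\sin(2\pi/n)$. These polynomials have degree $\nu-1$ and simple roots. At a common root, both numbers $c_0\pm c_1a$ have modulus one, which allows at most two values of $a$. The common factor thus has degree at most $2$, and the remaining divisor has total degree at least $(\nu-3)+1$. Hence $(n-1)m\ge\nu-2$. ∎
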